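# Curvature and the Jensen Effect in Functional Regression without a Single Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jensen effect $\Delta=\mathrm Em(X)-m(\mathrm EX)$ measures what an organism with growth response $m$ gains from variation in a climate history $X$. Methods for studying it assume that $m$ depends on $X$ through one linear index. We remove this assumption and allow any Lipschitz functional $m$, observed with Gaussian errors.

For Gaussian curves with unknown covariance eigenvalues $\lambda_j$ of sum at most one, a closed-form estimator of the mean curvature of $m$ attains the minimax rate $\{\sum_j\min(\lambda_j,1/n)\}^{1/2}$. Next let $m$ be convex or concave, and let the curves have smoothness $\alpha$. The smallest Jensen effect whose sign can be determined has order $n^{-\alpha/(2\alpha+1)}$ for an unknown Gaussian law and $n^{-\alpha/(2\alpha+2)}$ for the worst known log-concave law. For an unknown log-concave law, it lies between the orders $(\log n)^{-2\alpha-1/2}$ and $(\log n)^{-\alpha}$. The size of the effect has minimax rate $(\log n)^{-\alpha}$ in all three cases. Finally, we construct a log-concave law under which a convex response resembles the same concave parabola along every index.

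## 1 Introduction

### 1.1 Ecological Motivation

Ye and Hooker (2018) ask whether a plant would grow faster if its environment were held at its average. Write
$$Y=m(X)+\epsilon,$$
where $Y$ is growth and $X\in L^2[0,1]$ is a climate history with mean $\mu$. The answer is given by the sign of
$$\Delta=\mathrm Em(X)-m(\mu).$$
Because a parametric response can fix this sign in advance, they take $m(x)=g(\int x\beta)$ with $g$ unknown. They then estimate $g''$ to decide between a convex and a concave response.

The single index is itself a strong restriction. It excludes, for example, growth limited by the scarcer of two resources, or by the driest month of a season. The usual reason to accept it is that unrestricted functional regression converges logarithmically. We ask whether the ecological question needs the index, and what a fitted index says when the model is wrong.

Suppose that $m$ is Lipschitz and either convex or concave, and that the covariance eigenvalues of $X$ satisfy $\sum_{j\ge D}\lambda_j\le D^{-2\alpha}$. Our main theorem gives the following worst-case rates.

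| Law of the curves | Smallest effect with detectable sign | Error in the size of the effect |
|---|---|---|
| Gaussian, unknown | $n^{-\alpha/(2\alpha+1)}$ | $(\log n)^{-\alpha}$ |
| Log-concave, known | $n^{-\alpha/(2\alpha+2)}$ | $(\log n)^{-\alpha}$ |
| Log-concave, unknown | between $(\log n)^{-2\alpha-1/2}$ and $(\log n)^{-\alpha}$ | $(\log n)^{-\alpha}$ |

Five entries are sharp up to constants. For the remaining one we prove that the rate is logarithmic, but we do not determine the exponent.

Knowledge of the climate distribution can therefore replace the index assumption in deciding the sign. Without such knowledge, an index can mislead. We exhibit a log-concave climate and a convex response for which the regression on *every* index has a negative Jensen effect.

### 1.2 Previous Results

#### 1.2.1 Functional Single Index Model

Chen, Hall and Müller (2011) obtained polynomial prediction rates in this model. Ye and Hooker (2018) studied local quadratic estimation of $g''$ and found it sensitive to starting values. Ye, Hooker and Ellner (2020) named the Jensen effect and proposed testing it directly. Balasubramanian, Müller and Sriperumbudur (2022) estimated the index of Gaussian curves through Stein's identity. All these works assume an index structure.

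#### 1.2.2 Nonparametric Functional Regression

Without structure, pointwise rates are governed by small ball probabilities and are typically logarithmic (Ferraty and Vieu, 2006; Mas, 2012). The last column of the table is a version of this known phenomenon, included for comparison. We know of no earlier results for the middle column.

Our Gaussian statistic uses the second-order Stein identity behind principal Hessian directions (Li, 1992). Our test for a known law uses the classical principle of separating convex hypotheses; see Goldenshluger, Juditsky and Nemirovski (2015).

#### 1.2.3 Convexity in High Dimension

Paouris and Valettas (2018, 2019) used concavity properties of the distribution function of a convex statistic to bound its lower tail by its spread. Lemma 3 applies their idea to the Jensen effect.

Random polytopes with many faces were used by Nazarov (2003) to bound Gaussian perimeter. Related random bodies give sample size lower bounds for volume estimation (Eldan, 2011) and for testing convexity of sets (Chen, Freilich, Servedio and Sun, 2017). Lemma 5 builds on this device. Its new step is a log-concave reweighting that cancels, or reverses, the observable dependence of a convex function on its argument.

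## 2 Estimation Procedure

Let $P$ be the law of $X$. Let $\Gamma$ be its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_j$. Define
$$\psi(t)=\mathrm Em\{\mu+t(X-\mu)\},\qquad \kappa=\psi'(1).$$
Then $\Delta=\psi(1)-\psi(0)$, and $\kappa$ is the marginal effect of amplifying all climate anomalies. For Gaussian curves we call $\kappa$ the *mean curvature*. In a smooth single index model with Gaussian index $U$, it equals $\operatorname{var}(U)\,\mathrm Eg''(U)$.

**Gaussian curves.** Put $N=\lfloor n/4\rfloor$, let $\hat\mu$ be the mean of $X_1,\dots,X_{2N}$, and set
$$\hat\Gamma=\frac1{2N}\sum_{i=1}^N(X_{2i}-X_{2i-1})^{\otimes2},\qquad q(x)=\big\langle x-\hat\mu,(\hat\Gamma+n^{-1}I)^{-1}(x-\hat\mu)\big\rangle .$$
The estimator $\hat\kappa$ is the truncation to $[-1,1]$ of
$$\frac1{2N}\sum_{i=N+1}^{2N}(Y_{2i}-Y_{2i-1})\{q(X_{2i})-q(X_{2i-1})\}.\tag{1}$$

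**A known law.** Given $\delta>0$, let $\mathcal C_\delta$ be the set of convex 1-Lipschitz functionals with Jensen effect at least $\delta$. If it is empty, there is nothing to test. Otherwise choose $w$ to maximize
$$\inf_{f\in\mathcal C_\delta}\mathrm E\,w(X)f(X)\quad\text{subject to}\quad |w|\le1,\quad \mathrm Ew(X)=0.\tag{2}$$
A maximizer exists by weak-star compactness. We report the sign of
$$\sum_{i\le n/2}(Y_{2i}-Y_{2i-1})\{w(X_{2i})-w(X_{2i-1})\}.\tag{3}$$

**The size of the effect.** Subtract from $\bar Y$ the mean response at the $\lceil\sqrt n\rceil$ curves nearest to $\bar X$. Truncating the result to $[-1,1]$ gives $\hat\Delta$.

## 3 Assumptions

Assumptions 1–3 hold throughout, except in Theorem 7, where the scales of $X$ and $m$ are unrestricted. Assumptions 4 and 5 are used where indicated.

1. The pairs $(X_i,Y_i)$, $i\le n$, are independent and identically distributed, with $n\ge4$. The error is standard normal and independent of $X$.
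2. The response satisfies $|m(x)-m(x')|\le\|x-x'\|$.
3. We have $\sum_j\lambda_j\le1$, and $P$ is log-concave. That is, $P\{\theta A+(1-\theta)B\}\ge P(A)^\theta P(B)^{1-\theta}$ for compact $A,B$ and $0<\theta<1$. Examples include Gaussian laws and log-concave densities on finite-dimensional subspaces (Borell, 1974).
4. For a fixed $\alpha>0$, $\sum_{j\ge D}\lambda_j\le D^{-2\alpha}$ for all $D\ge1$. Brownian motion satisfies this with $\alpha=1/2$.
5. The functional $m$ is convex or concave, and we do not know which.

Some condition such as log-concavity is necessary. If $X$ is uniform on a finite-dimensional sphere of radius $h$, the responses $\pm(\|x\|-h)$ give identical data and opposite Jensen effects.

Let $\mathcal L_\alpha$ be the set of laws satisfying Assumptions 3 and 4, and let $\mathcal G_\alpha$ be its Gaussian members. A log-concave law on a $d$-dimensional subspace belongs to $\mathcal L_\alpha$ whenever $\mathrm E\|X\|^2\le d^{-2\alpha}$. We identify such a subspace with $\mathbb R^d$ and extend functions on it by orthogonal projection.

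For a class $\mathcal P$ of laws, we define two quantities.

* The *sign threshold* $\delta_n(\mathcal P)$ is the infimum of the $\delta$ for which some rule finds the sign of $\Delta$ with error probability at most $1/4$. The rule must do so for every $P\in\mathcal P$ and every $m$ satisfying Assumptions 2 and 5 with $|\Delta|\ge\delta$.
* The *size risk* $r_n(\mathcal P)$ is the minimax mean absolute error for $\Delta$, over $P\in\mathcal P$ and $m$ satisfying Assumptions 2 and 5.

A known law corresponds to $\mathcal P=\{P\}$. Constants $c,C$ are universal, except that they may depend on $\alpha$ under Assumption 4.

## 4 Convergence Rates

The samples generated by $m$ and $-m$ have Kullback–Leibler divergence $2n\mathrm Em(X)^2$. By Pinsker's inequality, if
$$n\,\mathrm Em(X)^2\le1/16,\tag{4}$$
then every rule for choosing between them errs with probability at least $3/8$ under one of the two.

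### 4.1 Convergence Rate of the Mean Curvature

In this subsection $X=\mu+\sum_j\lambda_j^{1/2}Z_je_j$, with independent standard normal $Z_j$. Operators act on the closed span of the $e_j$ with $\lambda_j>0$. Define
$$H_{jl}=\mathrm E\,m(X)(Z_jZ_l-1_{j=l}).$$

**Lemma 1.** *We have $H=\Gamma^{1/2}A$, where $A$ has Hilbert–Schmidt norm at most one. In particular, $H$ has trace norm at most one. The derivative $\kappa$ exists and equals $\operatorname{tr}H$. If $m$ is convex, then $\kappa\ge\Delta\ge0$.*

*Proof.* By Rademacher's theorem in the first $D$ coordinates, the derivatives $\partial_jm$ along $e_j$ exist almost surely and satisfy $\sum_{j\le D}(\partial_jm)^2\le1$, for every $D$. Gaussian integration by parts gives $H_{jl}=\lambda_j^{1/2}A_{jl}$, where $A_{jl}=\mathrm E(Z_l\,\partial_jm)$. By Bessel's inequality,
$$\sum_{j,l}A_{jl}^2\le\sum_j\mathrm E(\partial_jm)^2\le1.$$

Define $\psi_D$ as $\psi$, but scale only the first $D$ coordinates. Differentiating their Gaussian density gives $\psi_D'(1)=\sum_{j\le D}H_{jj}$. Also
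$$|\psi(t)-\psi_D(t)|\le|t-1|\Big(\sum_{j>D}\lambda_j\Big)^{1/2}.$$
Letting $t\to1$ and then $D\to\infty$ shows that $\psi'(1)=\operatorname{tr}H$. If $m$ is convex, so is $\psi$, and hence $\psi'(1)\ge\psi(1)-\psi(0)$. ∎

**Theorem 2.** *Let $P$ be Gaussian, and put $\rho_n^2=\sum_j\min(\lambda_j,1/n)$.*

*(a) For every 1-Lipschitz $m$, of any shape, $\mathrm E|\hat\kappa-\kappa|\le C\rho_n$.*

*(b) Even if $P$ is known, every estimator of $\kappa$ has mean absolute error at least $\rho_n/16$ for some convex or concave 1-Lipschitz $m$.*

*(c) We have $\rho_n/6\le\delta_n(\{P\})\le C\rho_n$. The sign of $\hat\kappa$ attains the upper bound without knowledge of $P$.*

*Proof.* (a) Put $\Gamma_n=\Gamma+n^{-1}I$ and
$$K=\Gamma\Gamma_n^{-1},\qquad \hat K=\Gamma_n^{-1/2}\hat\Gamma\Gamma_n^{-1/2}.$$
Then $\|K\|\le1$, $\operatorname{tr}K\le n\rho_n^2$ and $\rho_n\le1$. Inequality (A1) of Appendix A gives $\mathrm E\|\hat K-K\|\le C\rho_n$. Since $|\hat\kappa-\kappa|\le2$, the event $\|\hat K-K\|>1/2$ contributes at most $C\rho_n$ to the risk.

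On the complementary event, the operator
$$Q=\Gamma^{1/2}(\hat\Gamma+n^{-1}I)^{-1}\Gamma^{1/2}=K^{1/2}(I+\hat K-K)^{-1}K^{1/2}$$
satisfies
$$0\preceq Q\preceq2K,\qquad \|Q-K\|\le2\|\hat K-K\|,\qquad \operatorname{tr}Q^2\le4n\rho_n^2 .$$
We have $q(X)=(Z-\bar Z)^\top Q(Z-\bar Z)$, where the coordinates of $\bar Z$ are independent normal variables of variance $1/(2N)$. Gaussian sums and differences are independent, so $\bar Z$ is independent of $\hat\Gamma$.

Let $a_j=\mathrm E\,m(X)Z_j$, so that $\|a\|^2\le\operatorname{var}m(X)\le1$. Given the first $2N$ curves, the mean of (1) is $\operatorname{cov}\{m(X),q(X)\}$, and
$$\operatorname{cov}\{m(X),q(X)\}-\kappa=\operatorname{tr}\{(Q-K)H\}-\operatorname{tr}\{(I-K)H\}-2\bar Z^\top Qa .$$
By Lemma 1, the first term has absolute value at most $\|Q-K\|$. The second has absolute value at most
$$\|(I-K)\Gamma^{1/2}\|_{\mathrm{HS}}=\Big\{\sum_j\frac{\lambda_j}{(1+n\lambda_j)^2}\Big\}^{1/2}\le\rho_n .$$
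Given $\hat\Gamma$, the third has second moment at most $2\operatorname{tr}Q^2/N\le C\rho_n^2$.

Finally, $\mathrm E(Y_1-Y_2)^4\le C$. By Cauchy–Schwarz and (A2), the conditional variance of (1) is at most
$$\frac CN\operatorname{var}q(X)=\frac CN\big(2\operatorname{tr}Q^2+4\|Q\bar Z\|^2\big).$$
Its average over $\bar Z$ is at most $C\rho_n^2$. Truncation does not increase the error, which proves (a).

(b), (c) Under Assumption 5, Lemma 1 shows that $\kappa$ has the sign of any nonzero $\Delta$ and that $|\kappa|\ge|\Delta|$. Part (a) and Markov's inequality give the upper bound in (c).

For the lower bounds, take
$$f(x)=\Big\{\sum_j\min\Big(1,\frac1{n\lambda_j}\Big)\langle x-\mu,e_j\rangle^2\Big\}^{1/2}.$$
This functional is convex and 1-Lipschitz. As a function of $Z$ it is $n^{-1/2}$-Lipschitz, so $\operatorname{var}f(X)\le1/n$ by (A2). Jensen's inequality in the variables $|Z_j|$ gives $\mathrm Ef(X)\ge(2/\pi)^{1/2}\rho_n$.

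Thus $m=\{f-\mathrm Ef(X)\}/4$ satisfies (4). By homogeneity it has $\kappa=\Delta\ge\rho_n/6$. Comparing $m$ with $-m$ gives both lower bounds. ∎

### 4.2 A Known Log-Concave Law

Define the small ball exponent
$$\phi(h)=-\log P(\|X-\mu\|\le h).$$
Observing one curve within $h$ of the mean takes about $e^{\phi(h)}$ observations. The next lemma shows that convexity makes the Jensen effect visible among typical curves, reduced only by a factor of order $1+\phi$.

**Lemma 3.** *If $m$ is convex and $\Delta>0$, then*
$$\inf_{b\in\mathbb R}\mathrm E|m(X)-b|\ \ge\ \frac{\Delta}{8\{1+\phi(\Delta/4)\}}.$$

*Proof.* Assume $m(\mu)=0$. The infimum is attained at a median $M$ of $m(X)$. If $M\le\Delta/2$, it is at least $\mathrm Em(X)-M\ge\Delta/2$.

Suppose $M>\Delta/2$. Write $\phi=\phi(\Delta/4)$ and $G(t)=P\{m(X)\le t\}$. Since $m$ is convex and $P$ is log-concave, $G$ is log-concave. We have $G(M)\ge1/2$, and the Lipschitz condition gives $G(\Delta/4)\ge e^{-\phi}$. Therefore
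$$G\{M-u(M-\Delta/4)\}\ge\tfrac12e^{-u\phi},\qquad 0\le u\le1.$$
It follows that
$$\mathrm E\{M-m(X)\}_+\ge\int_{\Delta/4}^MG(t)\,dt\ge\frac\Delta8\int_0^1e^{-u\phi}\,du\ge\frac{\Delta}{8(1+\phi)}.\qquad∎$$

**Theorem 4.** *Let $P$ be known and log-concave. If $m$ is convex or concave and $|\Delta|\ge\delta$, the test (3) errs with probability at most*
$$\frac{768\,\{1+\phi(\delta/4)\}^2}{n\delta^2}.$$

*Proof.* Put $\gamma=\delta/[8\{1+\phi(\delta/4)\}]$. By Lemma 3, the convex set $\mathcal C_\delta$ is disjoint from the open ball of radius $\gamma$ in $L^1(P)$. The Hahn–Banach theorem gives a function $w$ with $|w|\le1$ and $\mathrm E\,wf\ge\gamma$ for all $f\in\mathcal C_\delta$. This set is invariant under adding constants, so $\mathrm Ew=0$. Hence the value of (2) is at least $\gamma$.

By symmetry, suppose $m$ is convex. Half of a summand in (3) has mean at least $\gamma$ and second moment at most $2\operatorname{var}Y\le4$. There are at least $n/3$ independent summands. Chebyshev's inequality bounds the error probability by $12/(n\gamma^2)$. ∎

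### 4.3 An Unknown Log-Concave Law

The test (3) uses the law $P$. To show that this dependence is essential, we use the following construction, which is proved in Appendix B.

**Lemma 5.** *There is a constant $c_1>0$ with the following property. For each large integer $\ell$, with $d=200\ell^2$, there are a random norm $F$ on $\mathbb R^d$ and a symmetric log-concave law $P_F$, determined by $F$, such that as $\ell\to\infty$:*

*(i) The support of $P_F$ is a centered Euclidean ball of nonrandom radius $R\in[1,2]$. With probability tending to one, $F$ is $6\sqrt\ell$-Lipschitz and the log density of $P_F$ is $7d\sqrt\ell$-Lipschitz on this ball.*

*(ii) Draw $F$, and then draw $X_1,\dots,X_n$ independently from $P_F$. Uniformly in $n\le e^{c_1\ell}$, the joint law of the pairs $(X_i,F(X_i))$ is within $o(1)$ in total variation of that of $n$ independent copies of*
$$X^*=(1+\xi_1)\Theta,\qquad T^*=1-\xi_1+\xi_2 .\tag{5}$$
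*Here $\Theta,\xi_1,\xi_2$ are independent and $\Theta$ is uniform on the unit sphere. The $\xi_j$ have a common symmetric law, with $|\xi_j|\le1/\ell$ and variance $v\asymp d^{-3/2}$.*

The convex function $F(x)+\|x\|-2$ thus appears in the data as $\xi_2$, which is symmetric noise independent of the covariate.

**Theorem 6.** *There is $c>0$ such that every sign rule has worst-case error probability at least $1/2-o(1)$, over $P\in\mathcal L_\alpha$ and convex or concave 1-Lipschitz $m$ with*
$$|\Delta|\ge c(\log n)^{-2\alpha-1/2}.$$
*This remains true when the responses are observed without error.*

*Proof.* Take $\ell=\lceil c_1^{-1}\log n\rceil$ in Lemma 5. Part (ii) with one observation shows that the average of $P_F(\|X\|<1/2)$ over $F$ tends to zero. Hence, with probability tending to one, $F$ is $6\sqrt\ell$-Lipschitz and $\int\|x\|\,dP_F\ge1/4$. Conditioning on this event changes the law of the data by $o(1)$ in total variation.

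On this event the function
$$m_F(x)=\frac{F(x)+\|x\|-2}{7\sqrt\ell}$$
is convex and 1-Lipschitz. Since $P_F$ has mean zero, its Jensen effect is at least $1/(28\sqrt\ell)$.

By (5), the pairs $(X_i,m_F(X_i))$ are jointly within $o(1)$ of independent copies of $(X^*,\xi_2/(7\sqrt\ell))$. That law is unchanged when the second coordinate is negated. The mixtures over $F$ of the samples from $m_F$ and from $-m_F$ are therefore within $o(1)$ of each other. Adding independent errors cannot increase this distance.

Finally put $s=d^{-\alpha}/2$. Replace $X$ by $sX$ and $m_F$ by $s\,m_F(\cdot/s)$. The new covariate law lies in $\mathcal L_\alpha$, and the new Jensen effect is at least $s/(28\sqrt\ell)\ge c(\log n)^{-2\alpha-1/2}$. ∎

We next ask what an index reveals when the single index model is false. For $\beta$ with $\langle\beta,\Gamma\beta\rangle>0$, define
$$U_\beta=\frac{\langle X-\mu,\beta\rangle}{\langle\beta,\Gamma\beta\rangle^{1/2}},\qquad g_\beta(z)=\mathrm E(Y\mid U_\beta=z).$$
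We use the continuous version of $g_\beta$. This is the function targeted by a smoother applied to the index $\beta$.

**Theorem 7.** *For every $z_0>0$ and $0<\varepsilon<1$, there are a compactly supported, symmetric, finite-dimensional log-concave law and an infinitely differentiable convex Lipschitz $m$, with $\Delta>0$, such that*
$$\sup_\beta\ \sup_{|z|\le z_0}\big|g_\beta(z)-\mathrm EY-(1-z^2)\big|\le\varepsilon .$$
*In particular, $\mathrm Eg_\beta(U_\beta)-g_\beta(0)\le-1+\varepsilon<0$ for every index.*

*Proof.* We use Lemma 5 with $\ell\to\infty$; constants here may depend on $z_0$. Put $\eta=d^{-5}$. For a unit vector $b$ and $|u|\le(z_0+1)/\sqrt d$, define the slab
$$J=\{x:|\langle b,x\rangle-u|\le\eta\}.$$
All estimates below are uniform in $b$ and $u$.

*Step 1: the law (5).* Given $\xi_1=\xi$, the density of $\langle b,X^*\rangle$ at $u$ is
$$\omega(\xi)=\frac{c_d}{1+\xi}\Big\{1-\frac{u^2}{(1+\xi)^2}\Big\}^{(d-3)/2},\qquad c_d\asymp\sqrt d .$$
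The conditional probability of $J$ is $2\eta\,\omega(\xi)\{1+O(\eta\sqrt d)\}$, which exceeds $\eta$ for large $d$.

Differentiation gives $(\log\omega)'(\xi)=du^2-1+O(1/\ell)$. Hence
$$\omega(\xi)=\omega(0)\{1+\xi(du^2-1)+O(|\xi|/\ell)\}.$$
Since $\mathrm E\xi_1=0$ and $\mathrm E\xi_1^2=v\asymp d^{-3/2}$,
$$\mathrm E(T^*\mid X^*\in J)-\mathrm ET^*=-\mathrm E(\xi_1\mid X^*\in J)=v(1-du^2)+o(v).\tag{6}$$

*Step 2: transfer to one norm.* Take an auxiliary sample of size $d^{20}$, which is less than $e^{c_1\ell}$ for large $\ell$. Consider the empirical means of
$$1_J(x),\qquad t\,1_J(x),\qquad t,\qquad \langle b,x\rangle^2 .$$
On the event in Lemma 5(i), $0\le t\le d$ for both $t=F(X)$ and $t=T^*$.

The sets $\{(x,t):x\in J,\ t>s\}$ have VC dimension $O(d)$. Apply (A4) and integrate over $s\in[0,d]$. The expected largest deviation of the first three empirical means from their population values is then $O(d^{-17/2})$. The same bound holds for the fourth, because $xx^\top$ has Frobenius norm at most 4.

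All deviations are therefore at most $d^{-8}$ with probability tending to one. This holds both for a sample from (5) and, conditionally on $F$, for a sample from $P_F$. By Lemma 5(ii), the two samples can be coupled to coincide with probability tending to one. So there is a fixed $F$, satisfying the bounds in (i), for which all these population means are within $2d^{-8}$ of their values under (5).

For this $F$, equation (6) and $d^{-8}/\eta=o(v)$ give
$$\mathrm E\{F(X)\mid X\in J\}-\mathrm EF(X)=v(1-du^2)+o(v).\tag{7}$$
They also give $\operatorname{var}\langle b,X\rangle=\{1+o(1)\}/d$.

*Step 3: from slabs to points.* Let $|u'-u|\le\eta$. A translation and a dilation map the section $\langle b,x\rangle=u$ of the supporting ball onto the section at $u'$. They move each point by at most $2|u'-u|$.

By Lemma 5(i), the two conditional densities agree under this map up to a factor $\exp(\pm28d\sqrt\ell\,|u'-u|)$. Also, $F$ is $6\sqrt\ell$-Lipschitz and at most $12\sqrt\ell$ on the ball. The conditional means of $F$ on the two sections therefore differ by $O(d\ell\,|u'-u|)=o(v)$.

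Thus (7) also holds when we condition on $\langle b,X\rangle=u$. The norm $m=F/v$ has $\Delta>0$ and satisfies the asserted bound with $\varepsilon/2$ once $\ell$ is large. Convolution with a narrow mollifier keeps $m$ convex, makes it smooth, and changes it uniformly by an arbitrarily small amount. ∎

This reversal cannot occur for Gaussian curves. In that case $X=\mu+U_\beta e+X'$ for a fixed curve $e$ and a centered $X'$ independent of $U_\beta$. Then $g_\beta(z)=\mathrm Em(\mu+ze+X')$ is convex whenever $m$ is.

### 4.4 Main Theorem

**Theorem 8.** *Fix $\alpha>0$. Under Assumptions 1–5, as $n\to\infty$,*
$$\delta_n(\mathcal G_\alpha)\asymp n^{-\alpha/(2\alpha+1)},\qquad \sup_{P\in\mathcal L_\alpha}\delta_n(\{P\})\asymp n^{-\alpha/(2\alpha+2)},$$
$$c(\log n)^{-2\alpha-1/2}\le\delta_n(\mathcal L_\alpha)\le C(\log n)^{-\alpha},$$
*and*
$$r_n(\mathcal G_\alpha)\asymp\sup_{P\in\mathcal L_\alpha}r_n(\{P\})\asymp r_n(\mathcal L_\alpha)\asymp(\log n)^{-\alpha}.$$

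*Proof.* In each lower bound we choose a dimension $d$ and put $h=d^{-\alpha}$.

*The sign for Gaussian laws.* For every $D$ we have $\rho_n^2\le D/n+D^{-2\alpha}$. Theorem 2 with $D\asymp n^{1/(2\alpha+1)}$ gives the upper bound. For $d=\lceil n^{1/(2\alpha+1)}\rceil$, the law $\mathrm N(0,h^2I_d/d)$ has $\rho_n=h$, which gives the lower bound.

*The sign for a known law.* Lemma 10 in Appendix B gives $\phi(\delta/4)\le C\delta^{-1/\alpha}$ for $\delta\le1$. The error probability in Theorem 4 is then at most $C/(n\delta^{2+2/\alpha})$, which gives the upper bound.

For the lower bound, let $X$ be uniform on the ball of radius $h$ in $\mathbb R^d$, and let $m(x)=\|x\|-h$. Then
$$\Delta=\frac{hd}{d+1}\ge\frac h2,\qquad \mathrm Em(X)^2=\frac{2h^2}{(d+1)(d+2)}.$$
Condition (4) holds with $d=\lceil(32n)^{1/(2\alpha+2)}\rceil$.

*The size.* By Lemma 10, the ball about $\mu$ of radius $h_n=C(\log n)^{-\alpha}$ has probability at least $n^{-1/4}$. With probability $1-O(n^{-3/4})$, it contains at least $\lceil\sqrt n\rceil$ sample curves. The neighbors used in $\hat\Delta$ then lie within $h_n+2\|\bar X-\mu\|$ of $\mu$. Since $|\Delta|\le1$,
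$$\mathrm E|\hat\Delta-\Delta|\le h_n+Cn^{-1/4},$$
uniformly over $\mathcal L_\alpha$.

For the lower bound, take $d=\lceil2\log n\rceil$ and the known law $\mathrm N(0,h^2I_d/d)$. The convex responses $\|x\|$ and $\max(\|x\|,h/4)$ differ only on an event of probability
$$\mathrm P(\chi_d^2\le d/16)\le e^{-0.9d}=o(1/n).$$
Their samples are thus within $o(1)$ in total variation, while their Jensen effects differ by at least $h/8$. This gives the lower bound for all three size risks.

*The sign for an unknown law.* The sign of $\hat\Delta$ gives the upper bound, by Markov's inequality. Theorem 6 gives the lower bound. ∎

## 5 Practical Implementation

### 5.1 Gaussian Curves

Once the inner products of the curves are available, $\hat\kappa$ takes $O(n^3)$ arithmetic operations. It needs no starting value and no bandwidth. By Theorem 2, the fixed ridge parameter $1/n$ is rate optimal for every covariance under the normalizations of Section 3. Our results are theoretical, and we have not studied finite-sample performance.

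### 5.2 Climate Records without Responses

Climate histories can be recorded or simulated without measuring any plants. Sufficiently many of them can replace knowledge of $P$.

**Corollary 9.** *Under Assumptions 1–5, there is $N_0(n,\alpha)$ with the following property. Suppose that $N\ge N_0$ independent curves from an unknown $P\in\mathcal L_\alpha$ are observed, the first $n$ with responses. Then some rule finds the sign of $\Delta$ with error probability at most $1/4$ whenever $|\Delta|\ge Cn^{-\alpha/(2\alpha+2)}$.*

*Proof.* Fix $\delta\le1$. By Lemmas 3 and 10, there is $\gamma=c\delta^{1+1/\alpha}\le\delta/8$ such that $\inf_b\mathrm E|f(X)-b|\ge2\gamma$ for every $f\in\mathcal C_{\delta/2}$.

Let $P_N$ be the empirical law of all the curves, and let $W_1$ be the Wasserstein distance. We have $\mathrm EW_1(P_N,P)\to0$ uniformly over $\mathcal L_\alpha$. Indeed, projecting the centered curves on $D$ eigenfunctions costs at most $2D^{-\alpha}$, and convergence in $\mathbb R^D$ is uniform under a second moment bound. So, for large $N$, with probability at least $0.9$ we have $W_1(P_N,P)\le\gamma$ and the covariance of $P_N$ has trace at most 20.

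On this event, replacing $P$ by $P_N$ changes Jensen effects by at most $2\gamma$ and mean absolute deviations by at most $\gamma$. Every convex 1-Lipschitz $f$ with empirical Jensen effect at least $3\delta/4$ therefore has empirical mean absolute deviation at least $\gamma$. If $|\Delta|\ge\delta$, one of $\pm m$ is such a function.

Solve (2) for $P_N$ and $3\delta/4$, and use the test (3). Given $P_N$, the curves with responses are a sample without replacement. This sample is within $n^2/N$ in total variation of an independent sample from $P_N$. The proof of Theorem 4 now bounds the error probability by $0.1+n^2/N+C/(n\gamma^2)$, which proves the claim. ∎

To determine the sign of an effect of size $\delta$, order $\delta^{-2-2/\alpha}$ responses therefore suffice. By Theorem 6, the total number of curves must still be at least $\exp\{c\delta^{-2/(4\alpha+1)}\}$ in the worst case.

## 6 Conclusion

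For a Lipschitz response that is convex or concave, the question of whether variability helps or harms can be answered at a polynomial rate without an index. It is enough that the climate be Gaussian, or follow a known log-concave law, and we have found the optimal rate in both cases. For Gaussian curves, the marginal effect of increased variability is estimable at the same rate with no shape assumption.

When the climate is known only to be log-concave, the rate becomes logarithmic, and every single index regression can indicate the wrong sign. This does not contradict analyses in which the single index model holds. It shows that a concave fitted link supports an ecological conclusion only together with further knowledge of the response or of the climate. The exact power of $\log n$ in $\delta_n(\mathcal L_\alpha)$ remains open.

## Appendix A: Standard Inequalities

**(A1)** The sample covariance of $N$ independent centered Gaussian elements of a separable Hilbert space, with covariance $\Sigma$, satisfies
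$$\mathrm E\|\hat\Sigma-\Sigma\|\le C\{(\|\Sigma\|\operatorname{tr}\Sigma/N)^{1/2}+\operatorname{tr}\Sigma/N\}$$
(Koltchinskii and Lounici, 2017).

**(A2)** An $L$-Lipschitz function of independent standard normal variables has variance at most $L^2$. A polynomial $p$ of degree at most two in these variables satisfies $\mathrm Ep^4\le81(\mathrm Ep^2)^2$ (Bogachev, 1998).

**(A3)** A real log-concave variable $U$ satisfies $\mathrm P(U\ge\mathrm EU)\ge1/e$ (Lovász and Vempala, 2007).

**(A4)** Over a class of sets of VC dimension $V$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{V/n}$ (Vershynin, 2018).

**(A5)** If $\Theta$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathrm P(|\Theta_1|>1/2)\le2e^{-d/8}$ (Ball, 1997).

## Appendix B: Lemmas for Theorem 8

**Lemma 10.** *For $P\in\mathcal L_\alpha$ and $0<h\le1$, we have $\phi(h)\le Ch^{-1/\alpha}$.*

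*Proof.* Assume $\mu=0$. For an integer $D$, put $a_j=\min(j,D)^{2\alpha+1}/D$. Summation by parts gives
$$\sum_ja_j\lambda_j=\sum_{j\le D}(a_j-a_{j-1})\sum_{l\ge j}\lambda_l\le2\alpha+1 .$$
Put $b^2=4(2\alpha+1)$ and $\eta=bD^{-\alpha}$. By Markov's inequality, the ellipsoid $\{\sum_ja_jx_j^2\le b^2\}$ has probability at least $3/4$.

On this ellipsoid, the coordinates beyond $D$ have norm at most $\eta$. The first $D$ semiaxes are $\eta(D/j)^{\alpha+1/2}\ge\eta$. Comparing volumes in $\mathbb R^D$, we can cover the ellipsoid by
$$J\le3^D\prod_{j\le D}(D/j)^{\alpha+1/2}\le e^{CD}$$
balls of radius $2\eta$.

Those balls that have probability at least $1/(20J)$ cover a set of probability at least $0.7$. They are contained in
$$\mathcal K=\{z:P(\|X-z\|\le4\eta)\ge1/(20J)\}.$$
This set is closed, and it is convex by log-concavity. If it did not contain the mean, strict separation and (A3) would give $P(\mathcal K)\le1-1/e<0.7$. Hence $\phi(4\eta)\le CD$. Take $D=\lceil(4b/h)^{1/\alpha}\rceil$. ∎

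**Proof of Lemma 5.** Put $k=100\ell$, so that $d=2k\ell$.

*Step 1: the norm.* Let $G$ be standard normal in $\mathbb R^d$, and put $\gamma_k=\mathrm E|G_1|^k$. Let $\nu$ be the image of the product of Lebesgue measure on $(0,\infty)$ and the law of $G$ under
$$(u,G)\mapsto\{\ell/(u\gamma_k)\}^{1/k}G.$$
For a Poisson process $\Pi$ with intensity $\nu$, define
$$F(x)=\sup_{a\in\Pi}|\langle a,x\rangle| .$$
This is a max-stable process in the representation of de Haan (1984).

We have $\nu(|\langle a,x\rangle|>t)=\ell(\|x\|/t)^k$. So, for $\|x\|=r$, the variable $F(x)$ has density
$$f_r(t)=k\ell\,r^kt^{-k-1}\exp\{-\ell(r/t)^k\}.$$
The bounds $\mathrm E\|G\|^k\le(d+k)^{k/2}$ and $\gamma_k\ge(k/e)^{k/2}$ give
$$\nu(\|a\|>t)\le\ell(3\sqrt\ell/t)^k.$$
The atoms of $\Pi$ are thus bounded, and they span $\mathbb R^d$ almost surely. Hence $F$ is a norm. It is $6\sqrt\ell$-Lipschitz with probability at least $1-\ell2^{-k}$.

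*Step 2: the law.* Write $r^{d-1}f_r(t)=k\ell\,e^{B(r,t)}$, where
$$B(r,t)=(d+k-1)\log r-(k+1)\log t-\ell(r/t)^k .$$
Then $B(1,1)=-\ell$ and
$$\nabla B(1,1)=(d/2+k-1,\ d/2-k-1).$$
On the square $|r-1|,|t-1|\le1/k$, the Hessian of $B$ has norm at most $C_1kd$, for a universal $C_1$.

Define
$$W(r,t)=B(r,t)+2\ell+2C_1kd\{(r-1)^2+(r+t-2)^2\}.$$
The quadratic in braces has Hessian at least $I/2$, so $W$ is convex on the square. Its Hessian there has norm $O(kd)$.

We can therefore fix a small universal $c_0>0$ such that, for large $\ell$, the following bounds hold on the parallelogram $S=\{|r-1|\le c_0/k,\ |r+t-2|\le c_0/k\}$:
$$d/4\le\partial_rW,\ \partial_tW\le d,\qquad 0\le W\le2\ell,\qquad 1/2\le(r/t)^k\le2.\tag{8}$$
Extend $W$ to the plane by
$$V(z)=\max\Big[0,\ \sup_{y\in S}\{W(y)+\langle\nabla W(y),z-y\rangle\}\Big].$$
The function $V$ is nonnegative and convex, and it equals $W$ on $S$. It is nondecreasing and $d$-Lipschitz in each argument. Consequently $x\mapsto V(\|x\|,F(x))$ is even and convex.

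Put $R=1+c_0/k$, and let $P_F$ have density proportional to
$$\exp\{-V(\|x\|,F(x))\}\,1\{\|x\|\le R\}.$$
This law is symmetric and log-concave, and it satisfies (i).

*Step 3: rejection sampling.* To sample from $P_F$, propose independent uniform points $x_i$ in the ball. Accept each with probability $\exp\{-V(\|x_i\|,F(x_i))\}$. We compare this with an *independent experiment*, in which every proposal uses a fresh copy $F_i$ of $F$.

In the independent experiment, the proposed radius is at least 1 with probability $1-R^{-d}\ge1/2$. Given such a radius, the section of $S$ is an interval of length $2c_0/k$. By (8), on this interval $f_r\ge k\ell e^{-2\ell}/4$ and $e^{-V}\ge e^{-2\ell}$.

The acceptance probability is therefore at least $e^{-4\ell}$ for large $\ell$. With probability tending to one, the first $M=\lceil e^{6\ell}\rceil$ proposals produce at least $e^\ell$ acceptances.

*Step 4: coupling the experiments.* Put $\theta_i=x_i/\|x_i\|$. By (A5), with probability at least $1-M^2e^{-d/8}\to1$, we have $|\langle\theta_i,\theta_j\rangle|\le1/2$ for all distinct $i,j\le M$. Condition on such proposals, and let
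$$A_i=\{a:|\langle a,\theta_i\rangle|^k>1/7\},\qquad \nu(A_i)=7\ell .$$
For real $s,t$ we have $\min(|s|,|t|)\le\max(|s+t|,|s-t|)/2$. Therefore
$$\nu(A_i\cap A_j)=\frac{7\ell}{\gamma_k}\,\mathrm E\min\big(|\langle G,\theta_i\rangle|,|\langle G,\theta_j\rangle|\big)^k\le14\ell(3/4)^{k/2}\le14\ell e^{-14\ell}.$$

Let $A_i'=A_i\setminus\bigcup_{j\ne i}A_j$. Form $\Pi_i$ from the atoms of $\Pi$ in $A_i'$ and a fresh Poisson process of intensity $\nu$ outside $A_i'$. The sets $A_i'$ are disjoint, so the $\Pi_i$ are independent copies of $\Pi$. Let $F_i$ be their norms.

We have $F_i(x_i)=F(x_i)$ if $\Pi$ has an atom in $A_i$ and neither $\Pi$ nor $\Pi_i$ has an atom in $A_i\setminus A_i'$. The probability that this fails for some $i\le M$ is at most
$$Me^{-7\ell}+28M^2\ell e^{-14\ell}\to0 .$$
Use the same uniform variables for acceptance in both experiments. For $n\le e^\ell$, their first $n$ accepted pairs then coincide with probability tending to one.

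*Step 5: the law of an accepted pair.* In the independent experiment, accepted pairs are independent and identically distributed. The direction is uniform and independent of $(r,t)=(\|x_i\|,F_i(x_i))$. The density of $(r,t)$ is proportional to $e^{B-V}1\{r\le R\}$.

On $S$ we have $V=W$. So, conditionally on $S$, the variables $\xi_1=r-1$ and $\xi_2=r+t-2$ are independent. Each has density proportional to
$$\exp(-2C_1kd\,\xi^2)\,1\{|\xi|\le c_0/k\}.$$
The truncation occurs at a constant multiple of $\sqrt\ell$ standard deviations. Their variance is therefore $v\asymp(kd)^{-1}\asymp d^{-3/2}$. This is the law (5).

It remains to bound the probability outside $S$. Let $p$ be the density of $(\log r,\log t)$, which is proportional to $rt\,e^{B-V}1\{r\le R\}$. In these coordinates $B$ is concave. Also $V$ remains convex, because it is convex and nondecreasing. Thus $p$ is log-concave.

On the boundary of the image of $S$,
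$$p\le2e^{-c_2\ell}p(0),\qquad c_2=4C_1c_0^2.$$
For large $\ell$, log-concavity along rays from the origin extends this bound to every point outside that image. Log-concavity also gives $\{p(0)p(z)\}^{1/2}\le p(z/2)$. Hence
$$\mathrm P\{(r,t)\notin S\}\le\sqrt2\,e^{-c_2\ell/2}\int_{\mathbb R^2}p(z/2)\,dz=4\sqrt2\,e^{-c_2\ell/2}.$$
Take $c_1=\min(1,c_2/4)$. A union bound over $n\le e^{c_1\ell}$ pairs, together with Step 4, proves (ii). ∎

## References

Balasubramanian, K., Müller, H.-G. and Sriperumbudur, B. K. (2022). Functional linear and single-index models: a unified approach via Gaussian Stein identity. arXiv:2206.03975.

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

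Chen, D., Hall, P. and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *Ann. Statist.* 39.

Chen, X., Freilich, A., Servedio, R. and Sun, T. (2017). Sample-based high-dimensional convexity testing. *APPROX/RANDOM*.

de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* 12.

Eldan, R. (2011). A polynomial number of random points does not determine the volume of a convex body. *Discrete Comput. Geom.* 46.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis*. Springer.

Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction. *J. Amer. Statist. Assoc.* 87.

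Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* 6.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*. Springer.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46.

Paouris, G. and Valettas, P. (2019). Variance estimates and almost Euclidean structure. *Adv. Geom.* 19.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Ye, Z. and Hooker, G. (2018). Local quadratic estimation of the curvature in a functional single index model. arXiv:1803.09321.

Ye, Z., Hooker, G. and Ellner, S. P. (2020). The Jensen effect and functional single index models: estimating the ecological implications of nonlinear reaction norms. *Ann. Appl. Stat.* 14. arXiv:1901.01864.
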